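\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Ball{\mathbb{B}}
\def\GP{\mathbb{G}}
\def\Hcal{\mathcal{H}}
\def\Fcal{\mathcal{F}}
\def\Gcal{\mathcal{G}}
\def\Ncal{\mathcal{N}}
\def\Pcal{\mathcal{P}}
\def\Remp{R_{\mathrm{emp}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Risk Bounds for Kernel Optimal Scoring\\ with Learned Feature Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-group kernel optimal scoring when the feature weights of a gaussian kernel are learned from the data. Lapanowski and Gaynanova proved an excess risk bound of order $n^{-1/4}$ for a fixed kernel. We obtain bounds for $p$ bounded features, weights of $\ell_1$ norm at most $s$, and discriminant functions of norm at most $\tau$. For fixed $\tau$, sparse kernel optimal scoring has excess risk of order $\{s\log(ep/s)/n\}^{1/2}$, and no estimator that returns a single weighted-kernel function does better. An average of two truncated fits attains the smaller order $\tau n^{-1/2}+(s\tau\log p/n)^{2/3}$. For large $p$ this is the minimax rate, up to absolute constants, when $s$ is at least of order $\log n$. When $s$ is bounded, the minimax rate is the second term alone.
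\end{abstract}

\section{Introduction}

Kernel optimal scoring (KOS) builds a nonlinear discriminant by regressing class scores on a ball of radius $\tau$ in a reproducing kernel Hilbert space (RKHS). The main theorem of Lapanowski and Gaynanova \cite{LG} bounds the probability that its excess risk exceeds $\varepsilon$ by
\begin{equation}\label{eq:old}
C_1\Big\{1+\frac{2(\|\theta^*\|_\infty+\kappa\tau)}{\varepsilon}\Big\}\exp\Big(\frac{C_2\tau^2}{\varepsilon^2}\Big)\exp\Big(-\frac{C_3n\varepsilon^2}{(\|\theta^*\|_\infty+\kappa\tau)^4}\Big),
\end{equation}
where $\theta^*$ is the vector of population scores and $\kappa^2$ bounds the kernel. This guarantee is incomplete in two respects. It is informative only when $\varepsilon$ is at least of order $n^{-1/4}$. It also requires a kernel fixed in advance, so it does not cover sparse KOS, the feature selection method of the same paper, which learns an $\ell_1$-penalized weight for each feature.

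Standard tools resolve the first issue. The second is harder, since the kernel is nonlinear in the weights and the function class is a non-convex union of infinitely many RKHS balls.

This paper treats both. The main step is to show that, for weights of $\ell_1$ norm at most $s$, the union of the unit balls has metric entropy at scale $r$ of order at most
$$
\frac1{r^2}+\frac sr\log\Big(e+\frac{pr}s\Big),
$$
together with a corresponding bound on its local gaussian width. Covering the weights directly in the Euclidean norm gives $(s/r)^2\log p$ for the second term. We avoid the square by rounding the squared weights at random and absorbing the first-order error into a slightly larger RKHS.

Our contributions are as follows: (i) we extend \eqref{eq:old} to sparse KOS and replace its covering factor by $(e+p/s)^s$, which is free of $\varepsilon$; (ii) we show that the resulting rate is optimal among estimators with values in the class; (iii) we give a two-step estimator with a faster rate; and (iv) we prove matching lower bounds over all estimators.

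\subsection{Related Work}

For a fixed kernel, the rate $n^{-1/2}$ follows from Rademacher complexity bounds \cite{BM}, and its dependence on the radius is studied in \cite{Shamir,SST,VZ}. We claim no novelty for this case, which is $s=0$ below.

For a learned kernel, the closest general results are those of Srebro and Ben-David \cite{SB} and Ying and Campbell \cite{YC}. They depend on the pseudo-dimension of the kernel family, which gives $\sqrt{p/n}$, up to logarithms, for gaussian kernels with diagonal weights. A union bound over supports extends them to exactly sparse weights, but an $\ell_1$ ball contains dense vectors. Logarithmic dependence on $p$ is known for convex combinations of $p$ kernels \cite{CMR}, where the kernel is linear in its parameter.

Sparse KOS uses the penalized weights of Allen \cite{Allen}. Chen et al.\ \cite{Chen} add an $\ell_1$ penalty on the dual coefficients, and prove convergence when the target is a finite kernel expansion in finitely many features. Ruan, Liu and Jordan \cite{RLJ} use Maurey's empirical method to control the gradient of a weighted kernel ridge objective when $n\gg\log p$, and deduce selection consistency. Huang et al.\ \cite{Huang} bound the excess risk for a learned linear map, with polynomial dependence on $p$. We do not assume that the model is correct. We are not aware of an earlier determination of the optimal excess risk for $\ell_1$-constrained weights.

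Several of our tools are borrowed. The random rounding is a Poisson version of Maurey's method \cite{Pisier}. The two-step estimator is a variant of the star algorithm \cite{Audibert}, greedy $Q$-aggregation \cite{DRZ} and the midpoint estimator of \cite{KRV}, and we analyze it through offset processes \cite{KRV,LRS}. It is well known that non-convexity slows down estimators confined to the class \cite{LBW}, and that aggregation can restore the rate given by the entropy \cite{RST}. What is new is the complexity bound in Theorem~\ref{thm:complexity}, the lower bound constructions for learned weights, and the resulting rates.

\subsection{Notation}

The $j$th feature of $x\in\R^p$ is $x^{(j)}$. The symbol $\circ$ denotes the entrywise product of vectors or kernels, and exponentials of kernels are taken entrywise. We write $f\otimes f$ for the kernel $f(x)f(x')$, and $A\preceq A'$ if $A'-A$ is positive semi-definite. Let $P$ and $P_n$ denote population and sample averages, and let $\langle f,g\rangle_n=P_n(fg)$, with norm $\|\cdot\|_n$. The letters $C,c,C_1,\dots$ denote positive constants that depend at most on $B$ from Assumption~\ref{as:score}. The values of $C$ and $c$ can differ between occurrences.

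\section{Sparse Kernel Optimal Scoring}

\subsection{Scores and Risks}

Let $\{(x_i,y_i)\}_{i=1}^n$, $n\ge3$, be independent copies of $(x,y)$, where $x\in\R^p$ and $y\in\R^2$ indicates the class. Let $\pi_1,\pi_2$ be the class probabilities and $n_1,n_2$ the class sizes. As in \cite{LG}, the population and sample scores are
$$
\theta^*=\big(\sqrt{\pi_2/\pi_1},\,-\sqrt{\pi_1/\pi_2}\big)^\top,\qquad
\widehat\theta=\big(\sqrt{n_2/n_1},\,-\sqrt{n_1/n_2}\big)^\top .
$$
We set $\widehat\theta=0$ if a class is empty. Write $Y=y^\top\theta^*$ and $\widehat Y_i=y_i^\top\widehat\theta$, so that $\E Y=0$, $\E Y^2=1$, $P_n\widehat Y=0$ and $\|\widehat Y\|_n\le1$. The expected and empirical risks of a function $g$ are
$$
R(g)=\E\{Y-g(x)\}^2,\qquad \Remp(g)=\|\widehat Y-g\|_n^2 .
$$

\subsection{Weighted Kernels}

To treat KOS and sparse KOS together, fix a positive semi-definite kernel $k_0$ and let
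$$
k_w(x,x')=k_0(x,x')\exp\big(-\|w\circ x-w\circ x'\|_2^2\big),\qquad
w\in W_s=\{w\in[-1,1]^p:\|w\|_1\le s\}.
$$
Let $\Hcal_w$ be the RKHS of $k_w$, and define
$$
\Fcal=\bigcup_{w\in W_s}\{f\in\Hcal_w:\|f\|_{\Hcal_w}\le1\},\qquad
\Gcal=\{\beta+\tau f: f\in\Fcal,\ |\beta|\le\tau\},\qquad R^*=\inf_{g\in\Gcal}R(g).
$$
Following \cite{LG}, we analyze the constrained form of the method,
\begin{equation}\label{eq:skos}
\widehat g\in\argmin_{g\in\Gcal}\Remp(g).
\end{equation}
Minimizers exist because the restriction of $\Gcal$ to a finite set is compact, and we take measurable selections. Under Assumption~\ref{as:kernel} below, the optimal intercepts $-\tau Pf$ and $-\tau P_nf$ lie in $[-\tau,\tau]$, so the restriction on $\beta$ affects neither $R^*$ nor $\widehat g$.

For $s=0$, \eqref{eq:skos} is KOS with kernel $k_0$, and $R(\widehat g)-R^*$ is the excess risk in \eqref{eq:old}. For $k_0\equiv1$, it is sparse KOS with the gaussian kernel. In that case $\Fcal$ consists of the functions $F(w\circ x)$, where $w\in W_s$ and $F$ is in the unit ball of the RKHS $\Hcal$ of $\exp(-\|z-z'\|_2^2)$.

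\section{Error Bounds for Sparse Kernel Optimal Scoring}

The first two assumptions are those of \cite{LG}. We normalize $\kappa=1$; for general $\kappa$, replace $\tau$ by $\kappa\tau$.

\begin{assumption}\label{as:score}
There is a constant $B$ such that $\|\theta^*\|_\infty\le B$.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel $k_0$ is measurable, has a separable RKHS, and satisfies $k_0(x,x)\le1$.
\end{assumption}

\begin{assumption}\label{as:range}
If $s>0$, the features take values in $[0,1]^p$.
\end{assumption}

\begin{remark}
An $\ell_1$ constraint is meaningful only once the scale of the features is fixed. Features of range $D$ and a bandwidth $\sigma$ amount to replacing $w$ by $Dw/\sigma$. Apart from the last statement of Theorem~\ref{thm:twostep}, our upper bounds do not use $|w_j|\le1$, so they then hold with $sD/\sigma$ in place of $s$.
\end{remark}

Let $d=1+s\log(e+p/s)$. At $s=0$, all expressions involving $s$ are understood as limits.

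\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:score}--\ref{as:range} hold, with $s\ge0$ and $\tau>0$.
\begin{enumerate}
\item[(i)] For all $\varepsilon>0$,
$$
\Prob\big(R(\widehat g)>R^*+\varepsilon\big)\le C_1\Big(e+\frac ps\Big)^{s}\exp\Big(-\frac{C_2n\varepsilon^2}{(1+\tau)^4}\Big).
$$
The same bound holds for $\Prob(\sup_{g\in\Gcal}|R(g)-\Remp(g)|>\varepsilon)$.
\item[(ii)] For $t\ge1$, with probability at least $1-4e^{-t}$,
$$
R(\widehat g)-R^*\le C(\Delta+\Delta^2),\qquad \Delta=(1+\tau)\sqrt{\frac{d\log^3n+t}{n}}.
$$
\end{enumerate}
\end{theorem}

With $s=0$, part (i) implies Theorems 1 and 2 of \cite{LG}. Its uniform statement applies to any output in $\Gcal$, including a local solution of \eqref{eq:skos}. Part (ii) improves the dependence on a large radius.

For the lower bounds, let $\Pcal$ be the set of distributions with $x\in[0,1]^p$ and $\pi_1=\pi_2=1/2$. For these distributions $Y=\pm1$, and we can take $B=1$.

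\begin{theorem}\label{thm:proper}
There are absolute constants $C,c>0$ with the following property. Let $k_0\equiv1$ and $\tau\ge1$, let $s\ge1$ be an integer, and let $p\ge Cs$. For every estimator $\check g$ with values in $\Gcal$, some distribution in $\Pcal$ satisfies
$$
\Prob\Big(R(\check g)-R^*\ge c\min\big\{1,\tau\sqrt{d/n}\big\}\Big)\ge\frac12 .
$$
\end{theorem}

Thus, in this setting and for $\tau^2d\le n$, the worst-case excess risk of sparse KOS is $\tau\sqrt{d/n}$. This is exact up to a constant for bounded $\tau$, and up to a factor $\log^{3/2}n$ for arbitrary $\tau$.

\section{Minimax Error Bounds}

Theorem~\ref{thm:proper} does not apply to estimators that use two weight vectors. Let $[g]$ be the truncation of $g$ to $[-B,B]$, and let $[\Gcal]=\{[g]:g\in\Gcal\}$.

\begin{definition}
The \emph{two-step estimator} is $\widetilde g=(\widehat g_1+\widehat g_2)/2$, where
$$
\widehat g_1\in\argmin_{g\in[\Gcal]}\Remp(g),\qquad
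\widehat g_2\in\argmin_{g\in[\Gcal]}\Big\{\Remp(g)-\frac14\|g-\widehat g_1\|_n^2\Big\}.
$$
\end{definition}

Let $m_0=(s^2\tau^2n)^{1/3}$ and $L=\log(e+p/m_0)$.

\begin{theorem}\label{thm:twostep}
Let Assumptions~\ref{as:score}--\ref{as:range} hold, with $s\ge0$ and $\tau\ge1$. For $t\ge1$, with probability at least $1-3e^{-t}$,
$$
R(\widetilde g)-R^*\le C\bigg\{\frac{\tau}{\sqrt n}+\Big(\frac{s\tau L}{n}\Big)^{2/3}+\frac tn\bigg\}.
$$
If $k_0\equiv1$, then $\tau/\sqrt n$ can be replaced by $(e^{C_0s}\tau/n)^{2/3}$, where $C_0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:minimax}
There are absolute constants $C,c>0$ with the following property. Let $k_0\equiv1$ and $\tau\ge1$, let $1\le s\le p$ be an integer, and let $\check g$ be any estimator. In each case below, some distribution in $\Pcal$ satisfies $\Prob(R(\check g)-R^*\ge c\min\{1,\psi\})\ge1/2$:
\begin{enumerate}
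\item[(i)] $\psi=(s\tau L/n)^{2/3}$, provided that $p\ge Cm_0$;
\item[(ii)] $\psi=\tau/\sqrt n$, provided that $s\ge8\log(48n)$.
\end{enumerate}
\end{theorem}

Since also $R(\widetilde g)\le4B^2$, these two theorems determine the minimax excess risk over $\Pcal$, at any fixed confidence level above $1/2$, for $p\ge Cm_0$. Its order is
$$
\min\bigg\{1,\frac\tau{\sqrt n}+\Big(\frac{s\tau L}n\Big)^{2/3}\bigg\}\ \text{ if }s\ge8\log(48n),\qquad
\min\bigg\{1,\Big(\frac{\tau L}n\Big)^{2/3}\bigg\}\ \text{ if $s$ is bounded}.
$$
For example, fix $s$ and $\tau$ and let $n\le p\le e^n$. Then the worst-case excess risk of sparse KOS has order $(\log p/n)^{1/2}$, whereas the two-step estimator attains the optimal order $(\log p/n)^{2/3}$.

\section{Discussion}

A single weighted-kernel fit needs $n\gg\tau^2s\log(p/s)$ observations for uniformly small excess risk. For the two-step estimator, $n\gg\tau^2+s\tau\log p$ is enough.

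Two gaps remain. For growing $\tau$, Theorems~\ref{thm:main} and~\ref{thm:proper} differ by a logarithmic factor. For $1\ll s\ll\log n$, the bounds of Theorems~\ref{thm:twostep} and~\ref{thm:minimax} need not match. In addition, our excess risk bounds concern global minimizers of non-convex problems, and we make no claim about computing them efficiently.

\appendix

\section{Technical Proofs}

We use symmetrization, contraction, gaussian concentration, Sudakov's minoration and the Sudakov--Fernique inequality in their textbook forms \cite{LT}. The results depend on each other as follows.
\begin{center}
\begin{tabular}{l|l}
Result & Uses\\ \hline
Theorem~\ref{thm:main} & Theorems~\ref{thm:complexity} and~\ref{thm:sst}, Lemma~\ref{lem:score}\\
Theorem~\ref{thm:proper} & Lemma~\ref{lem:fano}\\
Theorem~\ref{thm:twostep} & Theorem~\ref{thm:offset}, Lemma~\ref{lem:score}\\
Theorem~\ref{thm:minimax} & Lemmas~\ref{lem:fano} and~\ref{lem:packing}\\
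Theorem~\ref{thm:complexity} & Lemmas~\ref{lem:code}--\ref{lem:exact}\\
Theorem~\ref{thm:offset} & Theorem~\ref{thm:complexity}
\end{tabular}
\end{center}
In the lower bounds we use the following union bound. If $S$ is a uniformly random $m$-subset of $\{1,\dots,p\}$ and $S_0$ is a fixed $m$-subset, then
\begin{equation}\label{eq:overlap}
\Prob(|S\cap S_0|\ge k)\le\binom mk(m/p)^k .
\end{equation}

\subsection{Proofs of Theorems 1--4}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The class $\Fcal$ is symmetric, contains $0$, and is bounded by $1$. Theorem~\ref{thm:complexity} with $r=1$ therefore shows that the Rademacher complexity defined in Theorem~\ref{thm:sst} satisfies
\begin{equation}\label{eq:rad}
\mathfrak R_n(\Gcal)\le C\tau\sqrt{d/n}.
\end{equation}
Let $\widetilde R(g)=\|Y-g\|_n^2$ and $\zeta=\|\widehat Y-Y\|_n$. For every $g$,
\begin{equation}\label{eq:swap}
|\Remp(g)^{1/2}-\widetilde R(g)^{1/2}|\le\zeta .
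\end{equation}

(i) Since $|Y-g|\le B+2\tau$, symmetrization, contraction and the bounded differences inequality give $\sup_\Gcal|R-\widetilde R|\le C(1+\tau)^2\sqrt{(d+t)/n}$ with probability at least $1-2e^{-t}$. By \eqref{eq:swap} and Lemma~\ref{lem:score}, for $t\ge1$,
$$
R(\widehat g)-R^*\le2\sup_\Gcal|R-\Remp|\le C(1+\tau)^2\sqrt{(d+t)/n}
$$
with probability at least $1-4e^{-t}$. Take $t=n\varepsilon^2/\{C^2(1+\tau)^4\}-d$, and note that $e^d=e(e+p/s)^s$. If this $t$ is less than $1$, then $4e^{-t}>1$ and the bound is trivial.

(ii) Fix $g^*\in\Gcal$ with $R(g^*)\le R^*+1/n\le2$. Its loss is at most $(B+2\tau)^2$ and has variance at most $2(B+2\tau)^2$. By Bernstein's inequality, $\widetilde R(g^*)\le R^*+C(\Delta+\Delta^2)$ with probability at least $1-e^{-t}$. By \eqref{eq:swap}, $\widetilde R(\widehat g)^{1/2}\le\widetilde R(g^*)^{1/2}+2\zeta$, and $\zeta\le C\Delta$ with probability at least $1-2e^{-t}$. On both events,
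$$
\widetilde R(\widehat g)\le R^*+C(\Delta+\Delta^2).
$$
Theorem~\ref{thm:sst} and \eqref{eq:rad} give $R(\widehat g)\le\widetilde R(\widehat g)+C\{\widetilde R(\widehat g)^{1/2}\Delta+\Delta^2\}$ with probability at least $1-e^{-t}$. Since $R^*\le1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
We construct a distribution that is symmetric in the features, and whose risk minimizers must take values of order $\tau$ on a rare component. We then perturb that component. Translations are isometries of $\Hcal$, so we may work on $[-1/2,1/2]^p$. For each $g\in\Gcal$ fix a representation $g(x)=\beta+F(w\circ x)$ with $\|F\|_\Hcal\le\tau$. By the reproducing property, the $l$th derivative of $F$ in any unit direction is bounded by $\tau\sqrt{(2l)!/l!}$.

\emph{Step 1: the symmetric distribution.} Let $q=1/(2s)$. Let $\xi\in\R^p$ have independent coordinates, equal to $1$ and $-1$ with probability $q/2$ each, and to $0$ otherwise. For $w\in W_s$ we have $\E\|w\circ\xi\|_2^2\le1/2$ and $\E\|w\circ\xi\|_2^4\le1$. Set
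$$
\alpha=1/32,\qquad a_1=\sqrt{\alpha/\tau},\qquad a_2=\sqrt\alpha,\qquad \nu=1/(4\tau^2).
$$
Under $P_0$, let $Y=\pm1$ with equal probabilities. Given $Y=1$, let $x=a_1\xi$. Given $Y=-1$, let $x=a_2\xi$ with probability $\nu$, and $x=0$ otherwise.

Let $D_l=\E g(a_l\xi)-g(0)$ and $T_g=(q/2)\sum_jw_j^2\partial_j^2F(0)$, so that $|T_g|\le\tau$. Taylor's formula and the symmetry of $\xi$ give $|D_l-a_l^2T_g|\le2\tau a_l^4$. Hence
\begin{equation}\label{eq:D}
|D_1-D_2/\tau|\le4\alpha^2,\qquad |D_1|\le2\alpha,\qquad |D_2|\le2\alpha\tau .
\end{equation}
The risk under $P_0$ is $R_0(g)=1-D_1+\nu D_2+P_0g^2$.

Consider $g_0(x)=\tau-\tau\exp\{-\sum_{j\le s}(x^{(j)})^2\}\in\Gcal$. It has $T_{g_0}=\tau/2$ and $0\le g_0(x)\le\tau\sum_{j\le s}(x^{(j)})^2$. Thus $D_1\ge\alpha/2-2\alpha^2$, $\nu D_2\le\alpha/8$ and $P_0g_0^2\le\alpha^2$, which gives $R_0(g_0)\le1-\alpha/4$.

Since $P_0$ has finite support, $R_0$ has a minimizer $g^*$ over $\Gcal$. For this function $D_1-\nu D_2\ge\alpha/4$. By \eqref{eq:D}, $(1/\tau-\nu)D_2\ge\alpha/8$, and so $D_2\ge\tau/256$. Optimality of the intercept gives $P_0g^*=0$, so $|g^*(0)|=|D_1+\nu D_2|/2\le1$. Let $\ell_g=(1+g)^2$ be the loss when $Y=-1$. By Jensen's inequality,
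\begin{equation}\label{eq:spike}
\E\ell_{g^*}(a_2\xi)-\ell_{g^*}(0)\ge\{1+g^*(0)+D_2\}^2-\{1+g^*(0)\}^2\ge c_1\tau^2,\qquad c_1=2^{-16}.
\end{equation}

\emph{Step 2: deleting features.} Let $\xi^S$ be $\xi$ with the coordinates in $S$ set to zero. Write $u(S)=\sum_{j\in S}w_j^2$ and $\Gamma_S(g)=\E\ell_g(a_2\xi)-\E\ell_g(a_2\xi^S)$. Since $|\ell_g(x)-\ell_g(x')|\le9\tau^2\|w\circ(x-x')\|_2$,
\begin{equation}\label{eq:delete}
|\Gamma_S(g)|\le2\tau^2\sqrt{u(S)/s},\qquad |\E\ell_g(a_2\xi^S)-\ell_g(0)|\le2\tau^2\sqrt{u(S^c)/s}.
\end{equation}
Fix an integer $M$ with $2\sqrt{2/M}\le c_1/4$. Let $m=Ms$, and assume $p\ge e^2M^6s$. Let $S(g)$ index the $m$ largest $|w_j|$. Outside $S(g)$ we have $|w_j|\le1/M$, so $u(S(g)^c)\le s/M$.

By \eqref{eq:spike} and \eqref{eq:delete}, $\Gamma_{S(g^*)}(g^*)\ge3c_1\tau^2/4$. Both $P_0$ and $\Gcal$ are invariant under permutations of the features. Hence for every $m$-subset $S$ there is a minimizer $g_S$ of $R_0$ with $\Gamma_S(g_S)\ge3c_1\tau^2/4$. On the other hand, if $g\in\Gcal$ and $|S\cap S(g)|\le s/M$, then $u(S)\le2s/M$ and $\Gamma_S(g)\le c_1\tau^2/4$.

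\emph{Step 3: the perturbation.} Obtain $P_S$ from $P_0$ by replacing $a_2\xi$ by $a_2\xi^S$ with probability $\delta\in(0,1]$, in the rare component of the class $Y=-1$. The classes remain balanced, and the risk becomes $R_S(g)=R_0(g)-\nu\delta\,\Gamma_S(g)/2$. If $g\in\Gcal$ and $|S\cap S(g)|\le s/M$, then $R_0(g)\ge R_0(g_S)$ implies
$$
R_S(g)-\inf_\Gcal R_S\ge\frac{\nu\delta}2\{\Gamma_S(g_S)-\Gamma_S(g)\}\ge\frac{c_1\delta}{16}.
$$
Let $k=\lfloor s/M\rfloor+1$ and $\Lambda=(k/2)\log(p/s)$, so that $\Lambda\ge\max(3,cd)$. By \eqref{eq:overlap}, for fixed $g$ and uniform $S$,
$$
\Prob(|S\cap S(g)|>s/M)\le(eM^3s/p)^k\le e^{-\Lambda}.
$$
The law of $\xi^S$ has density at most $(1-q)^{-m}\le e^M$ with respect to the law of $\xi$. Convexity of the Kullback--Leibler divergence and the inequality $\KL\le\chi^2$ give $\KL(P_S,P_0)\le\nu\delta^2e^M/2$. For $\delta=\min\{1,\tau(2e^{-M}\Lambda/n)^{1/2}\}$ we have $n\KL(P_S,P_0)\le\Lambda/4$, and Lemma~\ref{lem:fano} gives the result.
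\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twostep}]
Truncation does not increase $R$, so we can fix $g^*\in[\Gcal]$ with $R(g^*)\le R^*+1/n$. By the parallelogram identity and the definitions of $\widehat g_1$ and $\widehat g_2$,
\begin{align*}
\Remp(\widetilde g)&=\tfrac12\Remp(\widehat g_1)+\tfrac12\Remp(\widehat g_2)-\tfrac14\|\widehat g_1-\widehat g_2\|_n^2\\
&\le\Remp(g^*)-\tfrac18\|\widehat g_1-g^*\|_n^2-\tfrac18\|\widehat g_1-\widehat g_2\|_n^2
\le\Remp(g^*)-\tfrac1{10}\|\widetilde g-g^*\|_n^2 .
\end{align*}
The last step uses $(a+b/2)^2\le5(a^2+b^2)/4$. Let $\ell=(Y-\widetilde g)^2-(Y-g^*)^2$ and $\zeta=\|\widehat Y-Y\|_n$. Then
$$
P_n\ell=\Remp(\widetilde g)-\Remp(g^*)+2\langle\widehat Y-Y,\widetilde g-g^*\rangle_n\le-\tfrac1{20}\|\widetilde g-g^*\|_n^2+20\zeta^2 .
$$
Since $|\ell|\le4B|\widetilde g-g^*|$, this gives $P\ell\le(P-P_n)\ell-c_BP_n\ell^2+20\zeta^2$ with $c_B=1/(320B^2)$. By Theorem~\ref{thm:offset} and Lemma~\ref{lem:score}, for any fixed $r\in(0,1]$, with probability at least $1-3e^{-t}$,
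\begin{equation}\label{eq:tradeoff}
R(\widetilde g)-R^*\le C\big[\tau^2r^2+\{H(r)+t\}/n\big].
\end{equation}

Let $\epsilon_0=(\tau/\sqrt n)^{1/2}$ for the first choice of $H$ in Theorem~\ref{thm:complexity}, and $\epsilon_0=(e^{C_0s}\tau/n)^{1/3}$ for the second. Let
\begin{equation}\label{eq:m1}
\epsilon_1=(s\tau L/n)^{1/3},\qquad m_1=s\tau/\epsilon_1=m_0L^{-1/3},\qquad\text{so that}\quad m_1L=n\epsilon_1^2,
\end{equation}
and put $\epsilon=\max(\epsilon_0,\epsilon_1)$. If $\epsilon>1$, the claim follows from $R(\widetilde g)\le4B^2$. Otherwise take $r=\epsilon/\tau\le1$. The first term of $H(r)$ is at most $n\epsilon^2$. The second term vanishes if $s=0$. If $s>0$, then since $h$ is decreasing,
$$
h(r)\le h(\epsilon_1/\tau)=m_1\log(e+L^{1/3}p/m_0)\le2m_1L\le2n\epsilon^2 .
$$
Thus the right-hand side of \eqref{eq:tradeoff} is at most $C(\epsilon^2+t/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
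(i) Use the notation \eqref{eq:m1}, and let $m=\lceil m_1\rceil\le2m_0$. Put
$$
b=\min(1,s/m),\qquad a=b^2+2b/\sqrt m,\qquad q=b^2/(ma^2).
$$
Then $a\le3b$, $q\le1/4$ and $mqa\le1$. Let the features be independent Bernoulli$(q)$ variables. For an $m$-subset $S$ with indicator vector $1_S$, let $X_S=\sum_{j\in S}x^{(j)}$ and $\phi_S=e^{-aX_S}$. On $\{0,1\}^p$,
$$
\phi_S(x)=e\cdot\exp\big(-\|b1_S\circ x+m^{-1/2}1_S\|_2^2\big),
$$
so $\phi_S/e$ is the restriction of a member of $\Fcal$, with weight vector $b1_S\in W_s$.

Suppose $|S\cap S'|\le m/2$. Apply Bessel's inequality to the standardized features with indices in $S\setminus S'$. Since $\E e^{-aX_{S\setminus\{j\}}}\ge e^{-mqa}\ge e^{-1}$ and $1-e^{-a}\ge a/4$,
$$
\E(\phi_S-\phi_{S'})^2\ge\frac m2\,q(1-q)(1-e^{-a})^2e^{-2}\ge\frac{b^2}{400}.
$$
Comparison with an independent copy of $X_S$ gives
$$
\E(\phi_S-\E\phi_S)^4\le16a^4\E(X_S-mq)^4\le16a^4(mq+3m^2q^2)\le192b^4 .
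$$
Let $g_S=(20\epsilon/b)(\phi_S-\E\phi_S)$ with $\epsilon=c\min(1,\epsilon_1)$. We have $\tau b\ge\min(1,\epsilon_1/2)$, because either $m=1$ or $m\le2m_1$. So $g_S\in\Gcal$ for small $c$. Moreover, $\E g_S^4\le C\epsilon^4$, and $\E(g_S-g_{S'})^2\ge\epsilon^2$ whenever $|S\cap S'|\le m/2$.

Let $\Lambda=(m/4)\log(p/m)$. If $p/m_0$ exceeds a large absolute constant, then $\Lambda\ge3$ and $\Lambda\ge m_1L/8=n\epsilon_1^2/8$. Also, by \eqref{eq:overlap}, $\Prob(|S\cap S_0|>m/2)\le2^m(m/p)^{m/2}\le e^{-\Lambda}$. Lemma~\ref{lem:packing} applies.

(ii) This is the usual hypercube argument (compare \cite{Shamir}), placed inside one $\Hcal_w$. Let $m=24\lceil\min(n,\tau\sqrt n)\rceil$, so that $2m\le e^{s/8}$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}$ of $\{0,1\}^s$. A greedy choice therefore gives $2m$ points of $\{0,1\}^s\times\{0\}^{p-s}$ with pairwise Hamming distances at least $s/4$. For $w=1_{\{1,\dots,s\}}$, the eigenvalues of their kernel matrix are at least $1-2me^{-s/4}\ge1/2$.

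Let $x$ be uniform on these points, and group them into $m$ pairs. For $S\in\{-1,1\}^m$, let $g_S\in\Hcal_w$ be the minimum norm function with values $\epsilon S_l$ and $-\epsilon S_l$ on the $l$th pair, where $\epsilon^2=c\min(1,\tau/\sqrt n)$. Its squared norm is at most $4m\epsilon^2\le\tau^2$ for small $c$. Also $\E g_S=0$ and $\E g_S^4=\epsilon^4$. The inequality $\E(g_S-g_{S_0})^2<\epsilon^2$ requires $S$ and $S_0$ to differ in fewer than $m/4$ places, which has probability at most $e^{-m/8}$ for uniform $S$. Apply Lemma~\ref{lem:packing} with $\Lambda=m/8$.
\end{proof}

\subsection{Supplementary Theorems}

\begin{definition}
Fix $x_1,\dots,x_n$, lying in $[0,1]^p$ if $s>0$. Let $\Ncal(r)$ be the smallest number of closed $\|\cdot\|_n$-balls of radius $r$, centered in $\Fcal$, that cover $\Fcal$. For a standard gaussian vector $\gamma\in\R^n$, let $\GP(f)=n^{-1/2}\sum_i\gamma_if(x_i)$. Define
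$$
\omega(r)=\sup_{f_0\in\Fcal}\E\sup_{f\in\Fcal,\ \|f-f_0\|_n\le r}\GP(f-f_0),\qquad
h(r)=\frac sr\log\Big(e+\frac{pr}s\Big).
$$
\end{definition}

\begin{theorem}\label{thm:complexity}
Let Assumption~\ref{as:kernel} hold, and let $H(r)=r^{-2}+h(r)$. For $0<r\le1$,
$$
\log\Ncal(r)\le CH(r),\qquad \omega(r)\le Cr\sqrt{H(r)} .
$$
If $k_0\equiv1$, both bounds also hold with $H(r)=e^{C_0s}/r+h(r)$. The constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:offset}
Let Assumptions~\ref{as:score}--\ref{as:range} hold, and let $H$ be as in Theorem~\ref{thm:complexity}. Fix $g^*\in[\Gcal]$, and let $\mathcal L$ consist of the functions
$$
\ell=\{Y-([g_1]+[g_2])/2\}^2-(Y-g^*)^2,\qquad g_1,g_2\in\Gcal .
$$
Let $c_B=1/(320B^2)$, $0<r\le1$ and $t>0$. With probability at least $1-e^{-t}$,
$$
\sup_{\ell\in\mathcal L}\big\{(P-P_n)\ell-c_BP_n\ell^2\big\}\le C\big[\tau^2r^2+\{H(r)+t\}/n\big].
$$
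\end{theorem}

The next result is quoted, and is used only for Theorem~\ref{thm:main}(ii).

\begin{theorem}[Theorem 1 of \cite{SST}, for the squared loss]\label{thm:sst}
Suppose $(Y-g)^2\le b$ for all $g$ in a class $\Gcal$. Let $\mathfrak R_n(\Gcal)=\sup_{x_1,\dots,x_n}\E\sup_{g\in\Gcal}|n^{-1}\sum_i\sigma_ig(x_i)|$, where the $\sigma_i$ are independent random signs. Let $\delta_n=\mathfrak R_n(\Gcal)\log^{3/2}n+\sqrt{bt/n}$, with $t\ge1$. With probability at least $1-e^{-t}$, every $g\in\Gcal$ satisfies
$$
R(g)\le\|Y-g\|_n^2+C\big(\delta_n\|Y-g\|_n+\delta_n^2\big),
$$
where $C$ is an absolute constant.
\end{theorem}

\subsection{Proofs of Supplementary Theorems}

Here and in Lemmas~\ref{lem:code}--\ref{lem:exact}, functions are identified with their values on the sample, and $\Ball$ is the unit ball of $\|\cdot\|_n$. A symmetric kernel $A$ acts as the operator $(Aa)(x)=n^{-1}\sum_iA(x,x_i)a_i$. Thus
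$$
\tr A=\frac1n\sum_iA(x_i,x_i),\qquad \|A\|_{\mathrm{op}}^2\le\tr A^2=\frac1{n^2}\sum_{i,l}A(x_i,x_l)^2 .
$$
For $A\succeq0$, the unit ball of its RKHS restricts to $A^{1/2}\Ball$, and $f\in\rho A^{1/2}\Ball$ if and only if $f\otimes f\preceq\rho^2A$. The expected supremum of $\GP$ over $A^{1/2}\Ball$ is at most $\sqrt{\tr A}$. By Sudakov's minoration,
\begin{equation}\label{eq:sudakov}
A^{1/2}\Ball\ \text{ is covered by }\exp(C\tr A/r^2)\text{ balls of radius }r .
\end{equation}
Let $z_j(x,x')=(x^{(j)}-x'^{(j)})^2$. For $u\in[0,\infty)^p$, let $K_u=k_0\circ\exp(-\sum_ju_jz_j)$, so that $k_w=K_u$ when $u_j=w_j^2$.

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
If $s=0$, then $\Fcal=k_0^{1/2}\Ball$, which is a segment when $k_0\equiv1$, and the claims follow from the preceding remarks. Assume $s>0$, and let $r_0=\min(1/3,1/s)$.

\emph{Step 1: entropy.} Let $f\in\Fcal$. By Lemmas~\ref{lem:code} and~\ref{lem:approx} and Markov's inequality, some realization of $N$ in Lemma~\ref{lem:approx} satisfies $\|f'-f\|_n\le Cr$, $\rho\le C$ and $\len(N)\le Ch(r)$ simultaneously. At most $e^{Ch(r)}$ vectors $N$ satisfy the last inequality. For each of them, apply \eqref{eq:sudakov} to $C(K_{r^2N}+M_{r^2N})^{1/2}\Ball$. After moving the centers into $\Fcal$, we obtain $\log\Ncal(C_1r)\le C\{r^{-2}+h(r)\}$ for some $C_1\ge1$. Since $h(r/C_1)\le C_1h(r)$,
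\begin{equation}\label{eq:entropy}
\log\Ncal(r)\le C\{r^{-2}+h(r)\},\qquad 0<r\le1 .
\end{equation}

\emph{Step 2: width for $r\le r_0$.} Fix $f_0\in\Fcal$. For the kernels $K_{J,N}$ of Lemma~\ref{lem:exact}, put
$$
A_{J,N}=K_{J,N}+f_0\otimes f_0,\qquad \Pi_{J,N}=A_{J,N}(A_{J,N}+r^2I)^{-1},
$$
$$
\Xi=\sup_{J,N}\Big(\|\Pi_{J,N}^{1/2}\gamma\|_2-\sqrt{\tr\Pi_{J,N}}-\sqrt{2\len(J)+2\len(N)}\Big)_+ .
$$
The map $\gamma\mapsto\|\Pi_{J,N}^{1/2}\gamma\|_2$ is $1$-Lipschitz. Gaussian concentration and Lemma~\ref{lem:code} give $\Prob(\Xi>v)\le e^{-v^2/2}$, so $\E\,\Xi\le C$.

Let $f\in\Fcal$ satisfy $\|f-f_0\|_n\le r$, and take $J,N,f',\rho$ from Lemma~\ref{lem:exact}. Then $f'-f_0\in(1+\rho^2)^{1/2}A_{J,N}^{1/2}\Ball$. On the range of $A_{J,N}$ we have $\Pi_{J,N}^{-1}=I+r^2A_{J,N}^{-1}$. By the Cauchy--Schwarz inequality,
$$
\GP(f'-f_0)\le\big\{\|f'-f_0\|_n^2+r^2(1+\rho^2)\big\}^{1/2}\,\|\Pi_{J,N}^{1/2}\gamma\|_2 .
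$$
Now average over $N$ with $\gamma$ fixed. We have $\E_Nf'=f$, and the expression in braces has mean at most $Cr^2$. Another application of the Cauchy--Schwarz inequality, with Lemma~\ref{lem:code}, gives
$$
\GP(f-f_0)\le Cr\big\{(\E_N\tr\Pi_{J,N})^{1/2}+\sqrt{h(r)}+\Xi\big\}.
$$
Since $\|f_0\|_n\le1$,
$$
\tr\Pi_{J,N}\le\min\big\{(1+\tr K_{J,N})/r^2,\ (1+\tr K_{J,N}^{1/2})/r\big\}.
$$
Lemma~\ref{lem:exact} bounds the means of these traces uniformly in $f$, and $\Xi$ does not depend on $f$. Hence $\omega(r)\le Cr\sqrt{H(r)}$ for $r\le r_0$ and both choices of $H$.

\emph{Step 3: width for $r>r_0$.} Take an optimal cover of $\Fcal$ at radius $r/2$, and keep the balls that meet the ball of radius $r$ around $f_0$. The supremum of $\GP(f-f_0)$ over the part of $\Fcal$ in one such ball is $2r$-Lipschitz in $\gamma$, with mean at most $\omega(r/2)$. Gaussian concentration and \eqref{eq:entropy} give
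$$
\omega(r)\le\omega(r/2)+Cr\sqrt{\log\Ncal(r/2)}\le\omega(r/2)+C\{1+r\sqrt{h(r)}\}.
$$
Iterate along $r_i=2^{-i}r$ until $r_i\le r_0$, and then use Step 2. At most two of the $r_i$ exceed $1/3$. Every other $r_i>r_0$ exceeds $1/s$, and thus satisfies $1\le r_i\sqrt{h(r_i)}$. Finally, $r_i\sqrt{h(r_i)}\le2^{-i/2}r\sqrt{h(r)}$. Summing gives $\omega(r)\le C\{1+r\sqrt{h(r)}\}$. This proves the theorem for the first choice of $H$.

\emph{Step 4: the second choice of $H$.} We may take $C_0\ge1$. For $r>r_0$ we have $r^{-2}\le3e^{C_0s}/r$, so both bounds are already proved. Only the entropy for $r\le r_0$ remains. Sudakov's minoration, applied inside each ball of a cover at radius $2r$, gives
$$
\log\Ncal(r)\le\log\Ncal(2r)+C\omega(2r)^2/r^2\le\log\Ncal(2r)+CH(2r).
$$
Iterate until the radius first exceeds $r_0$, and use $H(2^ir)\le(1+i)2^{-i}H(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
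Let $\phi=\ell+c_B\ell^2/2$ and $c'=c_B/8$. Since $|\ell|\le4B^2$, we have $\phi^2\le4\ell^2$, and therefore
$$
(P-P_n)\ell-c_BP_n\ell^2=(P-P_n)\phi-\frac{c_B}2(P+P_n)\ell^2\le(P-P_n)\phi-c'(P+P_n)\phi^2 .
$$
Let $Z$ be $n$ times the supremum of the right-hand side, and let $\lambda=c'/(2\pi)$. Replace $P$ by an independent sample using Jensen's inequality, and exchange paired observations at random. The quadratic term is invariant under these exchanges. Separating the two samples by the Cauchy--Schwarz inequality gives
$$
\E e^{\lambda Z}\le\E\exp\Big\{2\lambda\sup_\phi\sum_i(\sigma_i\phi_i-c'\phi_i^2)\Big\}
\le\E\exp\Big\{2\lambda\sup_\phi\sum_i\big(\sqrt{\pi/2}\,\gamma_i\phi_i-c'\phi_i^2\big)\Big\},
$$
where $\phi_i=\phi(x_i,Y_i)$. The second step is Jensen's inequality applied to $\gamma_i=\sigma_i|\gamma_i|$.

Condition on the sample, and put $M=n\tau^2r^2+H(r)$. Cover $\Fcal$ at radius $r$ and the intercepts at radius $\tau r$. Since $H(r)\ge1/r$, Theorem~\ref{thm:complexity} shows that this divides $\Gcal\times\Gcal$ into at most $e^{CM}$ cells. Fix a cell, and let $\phi^0$ correspond to its center. Each $\phi_i$ is a $C$-Lipschitz function of $(g_1(x_i),g_2(x_i))$. Within the cell, therefore,
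$$
\sum_i(\phi_i-\phi_i^0)^2\le CM,\qquad \sum_i\phi_i^2\ge\frac12\sum_i(\phi_i^0)^2-CM .
$$
Let $V$ be the supremum of $\sum_i\gamma_i(\phi_i-\phi_i^0)$ over the cell. By the Sudakov--Fernique inequality and Theorem~\ref{thm:complexity},
$$
\E V\le C\sqrt n\,\tau\{\omega(r)+r\}\le C\sqrt n\,\tau r\sqrt{H(r)}\le CM .
$$
Since $V$ is $\sqrt{CM}$-Lipschitz in $\gamma$, it follows that $\E\exp(4\lambda\sqrt{\pi/2}\,V)\le e^{CM}$. By the choice of $\lambda$,
$$
\E\exp\Big\{4\lambda\sqrt{\pi/2}\sum_i\gamma_i\phi_i^0-2\lambda c'\sum_i(\phi_i^0)^2\Big\}=1 .
$$
By the Cauchy--Schwarz inequality, each cell contributes at most $e^{CM}$. Summing over cells gives $\E e^{\lambda Z}\le e^{CM}$, and Markov's inequality finishes the proof.
\end{proof}

\section{Supplementary Lemmas}

In Lemmas~\ref{lem:code}--\ref{lem:exact} we take $s>0$, $0<r\le1$ and $\eta=r^2$. We also take $w\in W_s$ and $u_j=w_j^2$.

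\begin{lemma}\label{lem:code}
Let $m=s/r$ and $\lambda=\log(e+p/m)$. For $J\in\{0,1,2,\dots\}^p$, put $\len(J)=6m+\lambda\sum_j\sqrt{J_j}$. Then $\sum_Je^{-\len(J)}\le1$. If $J$ is random with $\E J_j\le u_j/\eta$ for all $j$, then $\E\len(J)\le7h(r)$.
\end{lemma}

\begin{proof}
Since $\lambda\ge1$ and $\sum_{i\ge1}e^{-\sqrt i}\le2$, we have $\sum_{i\ge1}e^{-\lambda\sqrt i}\le2e^{1-\lambda}\le6m/p$. Hence the sum over $J$ is at most $e^{-6m}(1+6m/p)^p\le1$. The second claim follows from $\sum_j\E\sqrt{J_j}\le\|w\|_1/r\le m$ and $h(r)=m\lambda$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $U_j=\eta N_j$, where the $N_j$ are independent Poisson variables with means $u_j/\eta$. For $z\in[0,1]^p$, let $T=\sum_jU_jz_j$ and $\mu=\E T$. Then
$$
\E\{e^{-T}-e^{-\mu}+e^{-\mu}(T-\mu)\}^2\le C\eta^2,\qquad \mu\,\E(e^{-T}-e^{-\mu})^2\le C\eta .
$$
\end{lemma}

\begin{proof}
The $l$th cumulant of $T$ is $\eta^{l-1}\sum_ju_jz_j^l\le\eta^{l-1}\mu$. Hence
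$$
\E(T-\mu)^8\le C\sum_{k=1}^4\eta^{8-k}\mu^k\le C\eta^4(1+\mu)^4 .
$$
Since $1-e^{-4v}\ge v/2$ on $[0,1]$, we have $\E e^{-4T}\le e^{-\mu/2}$. Thus $V=\max(e^{-T},e^{-\mu})$ satisfies $\E V^4\le2e^{-\mu/2}$. By Taylor's formula, the two differences in the statement are bounded in absolute value by $(T-\mu)^2V$ and $|T-\mu|V$. By the Cauchy--Schwarz inequality, the two left-hand sides are at most $C\eta^2(1+\mu)^2e^{-\mu/4}$ and $C\eta\mu(1+\mu)e^{-\mu/4}$.
\end{proof}

\begin{lemma}\label{lem:approx}
For $v\in[0,\infty)^p$, let $D_{v,j}=z_j\circ K_v$ and $M_v=\sum_jv_jD_{v,j}^2$, where the square is an operator square. Then $\tr(K_v+M_v)\le2$. Let $U=\eta N$ be as in Lemma~\ref{lem:poisson}. For every $f\in K_u^{1/2}\Ball$ there are $f'$ and $\rho$, depending on $N$, such that
$$
f'\in\rho\,(K_U+M_U)^{1/2}\Ball,\qquad \E\rho^2\le C,\qquad \E\|f'-f\|_n^2\le C\eta .
$$
\end{lemma}

\begin{proof}
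The trace of $M_v$ is the average over pairs of sample points of $k_0^2e^{-2\mu}\sum_jv_jz_j^2$, where $\mu=\sum_jv_jz_j$. Each term is at most $\mu e^{-2\mu}\le1$. Also $\tr K_v\le1$.

Let $a=(K_u+M_u+\eta I)^{-1}f$ and $b_j=D_{u,j}a$. Since $f\otimes f\preceq K_u$, we have $\langle a,f\rangle_n^2\le\langle a,K_ua\rangle_n\le\langle a,f\rangle_n$. Hence $\langle a,f\rangle_n\le1$, that is,
\begin{equation}\label{eq:energy}
\langle a,K_ua\rangle_n+\sum_ju_j\|b_j\|_n^2+\eta\|a\|_n^2\le1 .
\end{equation}
Define
$$
f'=K_Ua+\sum_jU_jD_{U,j}b_j,\qquad \rho^2=\langle a,K_Ua\rangle_n+\sum_jU_j\|b_j\|_n^2 .
$$
By the Cauchy--Schwarz inequality, $\langle g,f'\rangle_n^2\le\rho^2\langle g,(K_U+M_U)g\rangle_n$ for all $g$. This is the claimed inclusion.

Write $K_U=K_u-\sum_j(U_j-u_j)D_{u,j}+\Gamma$. Lemma~\ref{lem:poisson}, applied to each entry, gives $\E\|\Gamma\|_{\mathrm{op}}^2\le C\eta^2$. Since $\E U=u$, \eqref{eq:energy} yields $\E\rho^2\le1+C\eta\|a\|_n^2\le C$.

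Next, $f=K_ua+\sum_ju_jD_{u,j}b_j+\eta a$, so
$$
f'-f=\underbrace{-\sum_j(U_j-u_j)b_j}_{I_1}+\underbrace{\Gamma a-\eta a}_{I_2}+\underbrace{\sum_j(U_jD_{U,j}-u_jD_{u,j})b_j}_{I_3}.
$$
The $U_j$ are independent with variances $\eta u_j$. By \eqref{eq:energy}, $\E\|I_1\|_n^2\le\eta$ and $\E\|I_2\|_n^2\le C\eta^2\|a\|_n^2\le C\eta$.

The value of $I_3$ at $x$ is the average over $i$ of
$$
k_0(x,x_i)\Big\{e^{-T}\sum_j(U_j-u_j)z_jb_{j,i}+(e^{-T}-e^{-\mu})\sum_ju_jz_jb_{j,i}\Big\}.
$$
Here $b_{j,i}$ is the $i$th entry of $b_j$, and $z_j,T,\mu$ are evaluated at $(x,x_i)$. We have $e^{-T}\le1$ and $(\sum_ju_jz_jb_{j,i})^2\le\mu\sum_ju_jb_{j,i}^2$. By Lemma~\ref{lem:poisson}, the second moment of the display is at most $C\eta\sum_ju_jb_{j,i}^2$. Jensen's inequality and \eqref{eq:energy} give $\E\|I_3\|_n^2\le C\eta$.
\end{proof}

At small scales the approximation can be made unbiased. This is what removes the logarithm from the local width.

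\begin{lemma}\label{lem:exact}
Let $r\le\min(1/3,1/s)$. Define $q_j(x,x')=2x^{(j)}x'^{(j)}+(x^{(j)}x'^{(j)})^2$ and, for $J,N\in\{0,1,2,\dots\}^p$,
$$
K_{J,N}(x,x')=K_{\eta J}(x,x')\prod_j\{1+\eta q_j(x,x')\}^{N_j}.
$$
Let $J_j=\lfloor u_j/\eta\rfloor$ and $v=u-\eta J$, and let the $N_j$ be independent Poisson variables with means $v_j/\eta$. For every $f\in K_u^{1/2}\Ball$ there are $f'$ and $\rho$, depending on $N$, such that
$$
f'\in\rho K_{J,N}^{1/2}\Ball,\qquad \E f'=f,\qquad \E\rho^2\le e,\qquad \E\|f'-f\|_n^2\le C\eta .
$$
Moreover, $\E\tr K_{J,N}\le e^3$. If $k_0\equiv1$, then also $\E\tr K_{J,N}^{1/2}\le e^{C_0s}$.
\end{lemma}

\begin{proof}
We use two standard facts about positive semi-definite kernels. Entrywise products preserve the order $\preceq$, by Schur's theorem. Also, with $A^x=A(x,\cdot)\otimes A(x,\cdot)$, we have $A^x\preceq A(x,x)A$. For the exponential kernel, the second fact says that for any vector $b$,
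\begin{equation}\label{eq:expkernel}
e^{\langle b,\psi\rangle}e^{\langle b,\psi'\rangle}\preceq e^{\|b\|_2^2}e^{\langle\psi,\psi'\rangle}\qquad\text{as kernels in }(\psi,\psi').
\end{equation}

Since $v_j\le\min(u_j,\eta)\le r|w_j|$, we have $\sum_jv_j\le rs\le1$. Let $Q=\sum_jv_jq_j$, so that $Q\succeq0$ and $Q(x,x)\le3$. The Poisson generating function gives
$$
\overline K:=\E K_{J,N}=K_{\eta J}\circ\exp(Q),\qquad \tr\overline K\le e^3 .
$$
With $\phi(x)=\exp\{-\sum_jv_j(x^{(j)})^2\}$,
$$
K_u(x,x')=K_{\eta J}(x,x')\,\phi(x)\phi(x')\exp\Big(2\sum_jv_jx^{(j)}x'^{(j)}\Big).
$$
Apply \eqref{eq:expkernel} to $\phi\otimes\phi$, with $b_j=-\sqrt{v_j}$ and $\psi_j=\sqrt{v_j}(x^{(j)})^2$. This gives $K_u\preceq e\overline K$. Hence $f=\overline Ka$ for some $a$ with $\langle a,\overline Ka\rangle_n\le e$. Set $f'=K_{J,N}a$ and $\rho^2=\langle a,K_{J,N}a\rangle_n$. The first three claims follow.

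For the variance, the generating function gives $\operatorname{Var}f'(x)=\langle a,V_xa\rangle_n$, where
$$
V_x=K_{\eta J}^x\circ\{\exp(Q)\}^x\circ\Big\{\exp\Big(\eta\sum_jv_jq_j^x\Big)-1\Big\}.
$$
The first factor is $\preceq K_{\eta J}$. For the second, write $Q(x,x')=\langle\psi(x),\psi(x')\rangle$, and apply \eqref{eq:expkernel} with $b=\sqrt2\psi(x)$ to the features $\psi/\sqrt2$. This gives $\{\exp(Q)\}^x\preceq e^6\exp(Q/2)$. For the third, use $q_j^x\preceq3q_j$ and $6\eta\le1$. Comparing power series term by term, the third factor is
$$
\preceq\exp(3\eta Q)-1\preceq6\eta\exp(Q/2).
$$
Therefore $V_x\preceq6e^6\eta\overline K$, and $\operatorname{Var}f'(x)\le6e^7\eta$ for every $x$.

Finally, let $k_0\equiv1$. If $A=\sum_l\phi_l\otimes\phi_l$, the triangle inequality for the nuclear norm gives $\tr A^{1/2}\le\sum_l\|\phi_l\|_\infty$. Such sums are submultiplicative under entrywise products of kernels. The kernel $\exp(-\eta J_jz_j)$ has the features
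$$
e^{-\eta J_j(x^{(j)})^2}(2\eta J_j)^{l/2}(x^{(j)})^l/\sqrt{l!},\qquad l\ge0.
$$
Since $\eta J_j\le w_j^2\le1$, their supremum norms sum to at most $1+C|w_j|$. For $1+\eta q_j$, the corresponding sum is at most $1+3r$. Hence
$$
\E\tr K_{J,N}^{1/2}\le e^{Cs}\,\E(1+3r)^{\sum_jN_j}=e^{Cs}\exp\Big(\frac3r\sum_jv_j\Big)\le e^{(C+3)s}.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:score}
Under Assumption~\ref{as:score}, for $t>0$, $\|\widehat Y-Y\|_n\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$.
\end{lemma}

\begin{proof}
Both class probabilities are at least $\pi_0=1/(1+B^2)$. By Hoeffding's inequality, $|n_1/n-\pi_1|\le\sqrt{t/(2n)}$ with the stated probability. If $\sqrt{t/(2n)}\le\pi_0/2$, use that the scores are $C$-Lipschitz functions of the class proportion on $[\pi_0/2,1-\pi_0/2]$. Otherwise $\|\widehat Y-Y\|_n\le1+B\le C\sqrt{t/n}$.
\end{proof}

The last two lemmas are forms of Fano's method.

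\begin{lemma}\label{lem:fano}
Let $S$ be uniform on a finite set, and let $\Lambda\ge3$. Suppose $n\KL(P_S,P_0)\le\Lambda/4$ for all $S$. Suppose also that, for each possible value $g$ of an estimator, the excess risk of $g$ under $P_S$ is less than $\varepsilon$ for at most a fraction $e^{-\Lambda}$ of the indices $S$. Then, for some $S$, the estimator has excess risk at least $\varepsilon$ with $P_S^n$-probability at least $1/2$.
\end{lemma}

\begin{proof}
Consider the event that the excess risk of the estimator, evaluated under $P_S$, is less than $\varepsilon$. Let $a$ be its probability when the sample is drawn from $P_S^n$. When the sample is drawn from $P_0^n$ independently of $S$, its probability is at most $e^{-\Lambda}$. The data processing inequality gives $a\Lambda-\log2\le\Lambda/4$, so $a\le1/2$.
\end{proof}

\begin{lemma}\label{lem:packing}
Fix a distribution of $x$ on $[0,1]^p$, with $L^2$ norm $\|\cdot\|$. Let $S$ be uniform on a finite set, and let $g_S\in\Gcal$ satisfy $\E_xg_S=0$ and $\E_xg_S^4\le A\epsilon^4$. Suppose $\Lambda\ge3$ and $\Prob_S(\|g_S-g_{S_0}\|<\epsilon)\le e^{-\Lambda}$ for every $S_0$. There is $c_A>0$, depending only on $A$, such that the following holds if $\epsilon^2\le c_A\min(1,\Lambda/n)$. For every estimator, under some distribution in $\Pcal$, the excess risk is at least $\epsilon^2/8$ with probability at least $1/2$.
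\end{lemma}

\begin{proof}
Truncate $g_S$ to $[-1/4,1/4]$, subtract the mean, and call the result $\mu_S$. Then $|\mu_S|\le1/2$. Since $(|v|-1/4)_+\le v^2$, we have $\|\mu_S-g_S\|\le\sqrt A\epsilon^2\le\epsilon/8$ for small $c_A$.

Define $P_S\in\Pcal$ by $\E(Y\mid x)=\mu_S(x)$, and $P_0$ by $\E(Y\mid x)=0$. For small $c_A$,
$$
\KL(P_S,P_0)\le\|\mu_S\|^2\le\|g_S\|^2\le\sqrt A\epsilon^2\le\Lambda/(4n).
$$
Under $P_S$, any function $g$ satisfies
$$
R(g)-R^*\ge R(g)-R(g_S)\ge\|g-\mu_S\|^2-\epsilon^2/64 .
$$
An excess risk below $\epsilon^2/8$ therefore forces $\|g-g_S\|<\epsilon/2$. For fixed $g$, the functions $g_S$ with this property are at distance less than $\epsilon$ from each other. They make up at most a fraction $e^{-\Lambda}$ of the indices, so Lemma~\ref{lem:fano} applies.
\end{proof}

\end{document}
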